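\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IQ}{\mathbb Q}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IK}{\mathbb K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Saturation and Undecidability for Families of
Distinguishable Linear Control Systems}
\author{Claude}
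\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract.} A rank condition of Lou tells whether two linear
control systems are distinguishable. We ask whether a finite family of
two or more pairwise distinguishable systems, with $m$ inputs and $k$
outputs, can be enlarged by one more system of unrestricted order.
This is always possible if $k>m$ or $k=m\le2$. For each $k=m\ge18$ we
construct a finite family which cannot be enlarged. For each
sufficiently large $k=m$ we prove that no algorithm decides the
question, even when the given systems have rational matrices and no
feedthrough.

{\bf Key words and phrases.} distinguishability, switched systems,
unimodular matrices, undecidability.

{\bf AMS subject classifications.} 93B07, 93B25, 93C30, 03D35.
\end{quote}

\section{Introduction}

Let the modes of a switched system be
\begin{equation}\label{sys}
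S_i:\quad\begin{cases}\dot x(t)=A_ix(t)+B_iu(t),\\
y(t)=C_ix(t)+G_iu(t),\end{cases}\qquad i=1,\dots,r,
\end{equation}
with $x(t)\in\IR^{n_i}$, $u(t)\in\IR^m$, $y(t)\in\IR^k$ and
$n_i,m,k\ge1$. We call $n_i$ the order of $S_i$. To recover the active
mode from measurements, one has to tell the $S_i$ apart. Systems
without input were treated in \cite{VCSS}. For systems with input, Lou
and Si \cite{LS} proposed the following notion, and Lou
\cite[\S4]{Lou} extended it to systems of different orders.

\begin{Definition}
$S_1$ and $S_2$ are \textbf{distinguishable} if their outputs agree on
$[0,T]$ only when both initial states and the common input
$u\in L^1(0,T;\IR^m)$ are zero.
\end{Definition}

The notion does not depend on $T>0$, and Theorems 4.2 and 4.3 of
\cite{Lou} give a test for it.

\begin{Theorem}[Lou]\label{lou}
$S_1$ and $S_2$ are distinguishable if and only if
\[
\mat{C_1&-C_2&G_1-G_2\\ A_1-\lambda I&0&B_1\\ 0&A_2-\lambda I&B_2}
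\]
has full column rank for every $\lambda\in\IC$.
\end{Theorem}

Later work includes the single-output case \cite{MPCD} and the design
of feedbacks under which given modes can be told apart \cite{BBT}. In
these papers the modes are given. We ask whether there is room for
another one.

\begin{Definition}
A \textbf{distinguishable family} is a finite family $S_1,\dots,S_r$,
$r\ge2$, of pairwise distinguishable systems. It is \textbf{extendable}
if some system with $m$ inputs, $k$ outputs, real matrices and any
order $n\ge1$ is distinguishable from every $S_i$. Otherwise it is
\textbf{saturated}.
\end{Definition}

Is every distinguishable family extendable? If not, is there a test
for extendability in the spirit of Theorem \ref{lou}? The new system
has arbitrarily many parameters and only finitely many systems to
avoid, so one may expect a positive answer to the first question.
Distinguishable families exist only when $k\ge m$, and we prove the
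following.
\begin{itemize}
\item If $k>m$ or $k=m\le2$, every distinguishable family is
extendable (Theorem \ref{tall} and Proposition \ref{small}).
\item If $k=m\ge18$, there are saturated families (Theorem \ref{sat}).
\item For each sufficiently large $k=m$, extendability of a
distinguishable family with rational matrices is undecidable, and the
least order of an additional mode has no computable bound (Theorem
\ref{main} and Corollary \ref{order}).
\end{itemize}
We do not settle whether saturated families exist for
$3\le k=m\le17$, and we do not estimate the value of $m$ at which
undecidability begins.

We have not found this question in the literature, but it has two
neighbours. When $k=m$, a distinguishable family gives a clique in the
distant graph of the projective line over the ring
$\IR[s]^{m\times m}$. See \cite{BH} for this graph, and
\cite{Sil,BCCGX} for cliques over other matrix rings. Extendability
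also resembles simultaneous pole assignment \cite{GB}, with all poles
placed at infinity. For the related problem of simultaneous
stabilization, Blondel and Gevers \cite{BG} showed that three systems
admit no criterion consisting of a fixed finite list of rational
operations and sign tests.

Our source of undecidability is Denef's encoding of the integers in
$\IR[s]$ \cite{Den}. It is easy to turn polynomial equations into
requirements of the form ``be distinguishable from $S_i$''. The
difficulty is that the $S_i$ must also be distinguishable from each
other, which for large families is a heavily overdetermined condition.
We first build an exponentially large saturated family from
\emph{acyclic} gain matrices. We then use it as a diagonal block of a
larger family, whose other blocks carry the equations.

\section{Properties of Polynomial Matrices}

Put $R=\IR[s]$ and $\IK=\IR(s)$. A matrix over $R$ is \emph{prime} if
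it has full rank at every $\lambda\in\IC$. A square prime matrix is
\emph{unimodular}, that is, its determinant is a nonzero constant. For
a system $S=(A,B,C,G)$ of order $n$, set
\[
E_S(\lambda)=\{(u,Cx+Gu):\ (\lambda I-A)x=Bu\}\subseteq\IC^{m+k}.
\]

\begin{Lemma}\label{fib}
$S_1$ and $S_2$ are distinguishable if and only if both are observable
and $E_{S_1}(\lambda)\cap E_{S_2}(\lambda)=0$ for all $\lambda\in\IC$.
In that case $k\ge m$, and both systems are minimal if $k=m$.
\end{Lemma}

\begin{proof}
By the Hautus test, $S$ is observable exactly when, for every
$\lambda$, the map $(x,u)\mapsto(u,Cx+Gu)$ is injective on the
solutions of $(\lambda I-A)x=Bu$. So the first assertion restates
Theorem \ref{lou}. For observable $S$,
\begin{equation}\label{dim}
\dim E_S(\lambda)=n+m-\rank(\lambda I-A,\ B)\ge m,
\end{equation}
with equality for all $\lambda$ exactly when $S$ is controllable. This
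gives the rest.
\end{proof}

We recall some standard facts \cite[Ch.~6]{Kai}. Let $S$ be minimal,
and write its transfer matrix as coprime fractions
$X_yX_u^{-1}=M_y^{-1}M_u$. The \emph{image matrix}
$X=\binom{X_u}{X_y}$ and the \emph{kernel matrix} $M=(-M_u,M_y)$ are
prime, and
\[
E_S(\lambda)=\im X(\lambda)=\ker M(\lambda),\qquad\lambda\in\IC .
\]
Indeed, these $m$-dimensional spaces depend continuously on $\lambda$
and agree away from the poles.

Conversely, call a prime $X\in R^{(m+k)\times m}$ \emph{proper} if the
space $\lim_{\lambda\to\infty}\im X(\lambda)$ meets $\{u=0\}$ only in
$0$. Equivalently, no $m\times m$ minor of $X$ has larger degree than
$\det X_u$. A proper $X$ is the image matrix of a minimal system of
order $\deg\det X_u$. A unimodular right factor makes $X$ \emph{column
reduced}, which means that the leading coefficients of its columns are
independent. These coefficients then span the limit space.

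\begin{Definition}
A \textbf{clique} of dimension $m$ is a family
$M_1,\dots,M_r\in R^{m\times2m}$, $r\ge2$, such that $\binom{M_i}{M_j}$
is unimodular for $i\ne j$. A \textbf{complement} of the clique is a
matrix $X\in R^{2m\times m}$ such that every $M_iX$ is unimodular.
\end{Definition}

By Lemma \ref{fib}, the kernel matrices of a distinguishable family
with $k=m$ form a clique. The family is extendable exactly when this
clique has a proper complement of positive order. The next lemma goes
from cliques back to systems.

\begin{Lemma}\label{real}
Given a clique of dimension $m$ with coefficients in $\IQ$, and an
$m$-dimensional subspace $E_*\subset\IC^{2m}$ defined over $\IQ$, one
can compute a distinguishable family with the same number of members,
with $k=m$, rational matrices and $G_i=0$, such that:
\begin{itemize}
\item[(a)] if the family is extendable, the clique has a complement;
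\item[(b)] if the clique has a complement $X$ with
$\lim_{\lambda\to\infty}\im X(\lambda)=E_*$, the family is extendable
by a system with $G=0$.
\end{itemize}
\end{Lemma}

\begin{proof}
Choose $U_0\in GL_{2m}(\IQ)$ which moves $E_*$ and all the spaces
$\lim_{\lambda\to\infty}\ker M_i(\lambda)$ to spaces transverse to
$\{u=0\}$. Then $\ker(M_iU_0^{-1})$ is the graph of a proper rational
matrix $H_i$. The matrix $U=\mat{sI&I\\ I&0}U_0$ is unimodular, and
$\ker(M_iU^{-1})$ is the graph of $(sI+H_i)^{-1}$, which is nonzero and
strictly proper. Let $S_i$ be a minimal realization of it over $\IQ$.

The matrices $M_iU^{-1}$ are kernel matrices of the $S_i$. They form a
clique, whose complements are the matrices $UX$ with $X$ a complement
of the given clique. This proves (a). In case (b), $U_0X$ is proper, so
$UX$ likewise represents a nonzero strictly proper transfer matrix.
\end{proof}

The last lemma of this section lets one matrix stand for a whole
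parametrized family, at the price of a bounded number of exceptions.
The bound does not depend on the degree of $X$.

\begin{Lemma}\label{gen}
For $j=1,\dots,r$, let $M_j(\theta_j;s)$ be an $m\times2m$ matrix of
polynomials over $\IQ$ in $\theta_j\in\IR^{d_j}$ and $s$. Let $\pi$ be
a nonzero polynomial over $\IQ$ in $\theta=(\theta_1,\dots,\theta_r)$.
One can compute a rational point $\theta^*$ with $\pi(\theta^*)\ne0$
and the following property. Suppose that $X\in R^{2m\times m}$ and that
every $\det(M_j(\theta_j^*;s)X(s))$ is independent of $s$. Then, for
all but at most $4m^2+1$ indices $j$,
\begin{equation}\label{all}
\det(M_j(\theta_j;s)X(s))\ \text{ is independent of $s$ for every }
\theta_j\in\IR^{d_j}.
\end{equation}
\end{Lemma}

\begin{proof}
Put $D=4m^2+1$. For $w=(X_0,X_1,\sigma)\in\IR^D$, with
$X_0,X_1\in\IR^{2m\times m}$, let
\[
f_j(w,\theta_j)=\det(M_j(\theta_j;\sigma)X_1)-\det(M_j(\theta_j;0)X_0).
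\]
Consider the semialgebraic set of those $(w,\theta)$ for which at least
$D+1$ indices $j$ satisfy both $f_j(w,\cdot)\not\equiv0$ and
$f_j(w,\theta_j)=0$. Its fibre over each $w$ has codimension at least
$D+1$. So its projection $\Sigma$ to the $\theta$-space has positive
codimension. Membership of a rational point in $\Sigma$ is decidable by
Tarski's theorem \cite{BPR}. Hence a search finds a rational
$\theta^*\notin\Sigma$ with $\pi(\theta^*)\ne0$.

Suppose that \eqref{all} fails for $D+1$ indices. For all but finitely
many real $\sigma$, the point $w=(X(0),X(\sigma),\sigma)$ has
$f_j(w,\cdot)\not\equiv0$ for each of them. Since
$f_j(w,\theta_j^*)=0$, we get $\theta^*\in\Sigma$, a contradiction.
\end{proof}

\section{Main Results}

Throughout this section $k=m$. We begin with the smallest dimensions.

\begin{Proposition}\label{small}
If $k=m\le2$, every distinguishable family is extendable.
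\end{Proposition}

\begin{proof}
Let $X_i$ and $M_i$ be image and kernel matrices of $S_i$.

\textbf{Case 1:} $m=1$. For each $j$, $M_jX_1$ and $M_jX_2$ are
constants, not both zero. So for all but finitely many $c\in\IR$,
$X_1+cX_2$ is a proper complement of order $\max(n_1,n_2)$.

\textbf{Case 2:} $m=2$, $r=2$. Take $X_1=(x_1,x_2)$ and
$X_2=(z_1,z_2)$ column reduced. Renumber so that $x_1$ has the largest
degree of the four columns, and the leading coefficients of $x_1$ and
$z_2$ have independent $u$-parts. For $c\ne0$, $X_1+cX_2$ is a
complement. For small $c\ne0$, the leading coefficients of its columns
have independent $u$-parts. So it is proper, of order at least
$\deg x_1\ge1$.

\textbf{Case 3:} $m=2$, $r\ge3$. Let $\omega_i$ be the exterior product
of the columns of $X_i$. Then
$c_{ij}=\omega_i\wedge\omega_j=\det(X_i,X_j)$ is a constant, which is
nonzero exactly when $i\ne j$. Put
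$\omega=\xi_1\omega_1+\xi_2\omega_2+\xi_3\omega_3$, where $\xi$ lies on
the conic
\[
c_{12}\xi_1\xi_2+c_{13}\xi_1\xi_3+c_{23}\xi_2\xi_3=0 .
\]
This conic is nondegenerate and has real points, so a real $\xi$ on it
can avoid any finite set of lines. Choose $\xi$ so that every
$\omega\wedge\omega_j$ is nonzero and the $u_1\wedge u_2$ coordinate of
$\omega$ has degree $\max(n_1,n_2,n_3)$. Since $\omega\wedge\omega=0$
and $\omega$ vanishes nowhere in $\IC$, it is the exterior product of
the columns of a prime matrix. This matrix is a proper complement of
positive order.
\end{proof}

In large dimension the situation is different. The following
construction underlies both of our negative results.

\begin{Lemma}\label{gadget}
For every $b\ge18$ one can compute a clique of dimension $b$, with
coefficients in $\IQ$ and $2^{b-5}-2$ members, which has no complement.
\end{Lemma}

\begin{proof}
Put $L=b-5$ and $[L]=\{1,\dots,L\}$. Index the coordinates of $u$, and
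those of $y$, by the disjoint union $P\cup Q\cup[L]$, where
$P=\{p_1,p_2\}$ and $Q=\{q_1,q_2,q_3\}$. For a set $\Omega$ of indices,
$\IK^\Omega$ denotes the space of vectors supported in $\Omega$.

\textbf{Step 1: the clique.} Let
\[
\Gamma=\diag(0_{2\times2},\ \Gamma_Q,\ \gamma_1,\dots,\gamma_L),
\]
where the nine entries of the $3\times3$ block $\Gamma_Q$ and the
$\gamma_i$ are the distinct monomials $s^{2^\nu}$, $0\le\nu\le L+8$.
Put $M_*=(I,-\Gamma)$, and $M(F)=(-F,I)$ for $F\in\IR^{b\times b}$.

Each $J\subseteq[L]$ defines an order $\prec$ on $Q\cup[L]$. First comes
$J$ in increasing order, then $Q$ with its three elements tied, and
then $[L]\setminus J$ in increasing order. We write $\preceq$ for
``earlier, equal or tied''. Call a position $(i,j)$ \emph{free} if
$i\in P$, or $j\in P$, or $i\prec j$. Let $\cF_J$ be the space of real
matrices supported on the free positions. Every $F\in\cF_J$ satisfies
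\begin{equation}\label{cut}
\det(I-\Gamma F)=1,\qquad F\,\IK^{J\cup Q}\subseteq\IK^{J\cup P}.
\end{equation}
The first identity holds because the rows of $\Gamma F$ in $P$ vanish,
and its submatrix on $Q\cup[L]$ is strictly triangular.

We now choose $F_J\in\cF_J$. For the four sets $J\subseteq\{1,2\}$ we
use one and the same matrix $F_\emptyset$, with ones at $(q_1,i)$ for
$3\le i\le L$ and zeros elsewhere. For the other $2^L-4$ sets, the free
entries of $F_J$ are parameters.

The determinant of the difference of any two of these $2^L-3$ matrices
is a nonzero polynomial in the parameters. To see this, let $i\in J$,
and list $([L]\setminus\{i\})\cup\{q_3\}$ as $a_1\prec\dots\prec a_L$.
Let $F\in\cF_J$ have ones at
\[
(i,q_1),\ (q_2,p_1),\ (p_1,q_2),\ (p_2,a_1),\ (a_1,a_2),\ \dots,\
(a_L,p_2)
\]
and zeros elsewhere. It is a permutation matrix with the entry
$(q_1,i)$ removed. Thus $F-F'$ is nonsingular whenever $F'$ is supported
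in row $q_1$ and $F'_{q_1i}\ne0$. If $i\ge3$, this applies to
$F'=F_\emptyset$. If $i\notin J'$, it applies to a matrix unit in
$\cF_{J'}$. Up to exchanging $J$ and $J'$, this covers all pairs.

Choose the parameters by Lemma \ref{gen}, applied to the matrices
$M(F_J)$ with $J\not\subseteq\{1,2\}$, where $\pi$ is the product of
these determinants. By \eqref{cut}, $M_*$ and the $M(F_J)$ form a clique
with $2^L-2$ members.

Suppose that it has a complement $X=\binom{X_u}{X_y}$. Let
$\cX\subset\IK^{2b}$ be the column space of $X$, and let
$\cY=\ker M_*=\im\binom{\Gamma}{I}$. Then $\cX\oplus\cY=\IK^{2b}$. Call
a subspace of $\IK^{2b}$ \emph{constant} if it has a basis of real
vectors.

\textbf{Step 2: $\cX$ is not constant.} Otherwise we may take $X$ real.
As $\Gamma(0)=0$, $X_u$ is invertible. So we may take $X=\binom IF$, and
then $\det(I-\Gamma F)=1$. This determinant is affine in each entry of
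$\Gamma$, and distinct sets of the monomials $s^{2^\nu}$ have distinct
products. Hence the identity persists when these monomials are replaced
by independent variables.

Fix $q,q'\in Q$, and set all entries of $\Gamma_Q$ but the entry
$(q,q')$ equal to zero. Consider the submatrix of $F$ with rows
$\{q'\}\cup[L]$ and columns $\{q\}\cup[L]$, with $q$ and $q'$
identified. The identity says that all its principal minors vanish. So
its directed graph has no cycle, since a shortest cycle would give a
principal minor with exactly one nonzero term.

Draw an arrow $j\to i$ when $F_{ij}\ne0$. We have shown that no path of
positive length leads from $Q$ to $Q$ with all interior vertices in
$[L]$. Let $J$ be the set of vertices of $[L]$ reached from $Q$ by paths
which stay in $[L]$ after their first vertex. Then
$F\IK^{J\cup Q}\subseteq\IK^{J\cup P}$. By \eqref{cut} and $|Q|>|P|$,
the matrix $M(F_J)X=F-F_J$ is singular. This is a contradiction.

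\textbf{Step 3: $\cX$ has many constant pieces.} Put
\[
V_J=\IK^{J\cup Q}\times\IK^{J\cup P},\qquad\cX_J=\cX\cap V_J .
\]
The matrix $M(F_J)$ is injective on $\cX$ and maps $V_J$ into
$\IK^{J\cup P}$. Therefore
\begin{equation}\label{upper}
\dim\cX_J\le|J|+2\qquad\text{for every }J\subseteq[L].
\end{equation}
Let $\cT$ be the collection of those $J$ for which equality holds and
both $\cX_J$ and $\cX+V_J$ are constant.

By Lemma \ref{gen}, for all but at most $4b^2+5$ sets $J$, the
determinant $\Phi(F)=\det(X_y-FX_u)$ is independent of $s$ for every
$F\in\cF_J$. We show that each such $J$ belongs to $\cT$.

Put $K=X_u(X_y-FX_u)^{-1}$. Its entries are polynomials in $s$ whose
coefficients are rational functions on $\cF_J$, regular at $F_J$. We have
\[
\cX=\im\mat{K\\ I+FK}=\ker(I+KF,\ -K).
\]
For every free position $(i,j)$ and all indices $a,c$,
\begin{equation}\label{der}
\frac{\partial\Phi}{\partial F_{ij}}=-\Phi K_{ji},\qquad
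\frac{\partial K_{ac}}{\partial F_{ij}}=K_{ai}K_{jc}.
\end{equation}
By the first formula, the rows and columns of $K$ indexed by $P$ are
independent of $s$. Suppose that $K_{p'p}\not\equiv0$ for some
$p,p'\in P$. Then $K_{ai}K_{p'p}=\partial K_{ap}/\partial F_{ip'}$ shows
that all of $K$ is independent of $s$, contrary to Step 2. So $K$
vanishes on $P\times P$.

Fix $p\in P$, with unit vector $\mathbf e_p$. Column $p$ of $K$ is not
identically zero, since otherwise $(0,\mathbf e_p)\in\cX\cap\cY$. Take a
last index $j$ in the order $\prec$ with $K_{jp}\not\equiv0$, and put
\[
\Omega_u=\{a:a\preceq j\},\qquad\Omega_y=P\cup\{i:i\prec j\}.
\]
For $i\in\Omega_y$, the identity
$K_{ai}K_{jp}=\partial K_{ap}/\partial F_{ij}$ shows that column $i$ of
$K$ is independent of $s$ and supported in $\Omega_u$. Also
$F\IK^{\Omega_u}\subseteq\IK^{\Omega_y}$. At $F=F_J$, the columns
$i\in\Omega_y$ of $\binom K{I+FK}$ are therefore independent real vectors
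of $\cX$ lying in $\IK^{\Omega_u}\times\IK^{\Omega_y}$. The same columns
of $\binom\Gamma I$ lie in this space too. Since $\cX\cap\cY=0$, we get
$|\Omega_u|\ge|\Omega_y|$. This forces $j\in Q$, and then
$\IK^{\Omega_u}\times\IK^{\Omega_y}=V_J$. By \eqref{upper}, $\cX_J$ is
constant of dimension $|J|+2$.

Now argue with rows. The row spaces of $(I+KF,-K)$ and $(I,-\Gamma)$ meet
only in $0$, so row $p$ of $K$ is not identically zero. Take a first
index $i$ with $K_{pi}\not\equiv0$, and put
\[
\Omega_u'=P\cup\{j:i\prec j\},\qquad\Omega_y'=\{c:i\preceq c\}.
\]
For $j\in\Omega_u'$, the identity
$K_{pi}K_{jc}=\partial K_{pc}/\partial F_{ij}$ shows that row $j$ of $K$
is independent of $s$ and supported in $\Omega_y'$. So the rows
$j\in\Omega_u'$ of both $(I+KF,-K)$ and $(I,-\Gamma)$ lie in
$\IK^{\Omega_u'}\times\IK^{\Omega_y'}$. As before
$|\Omega_y'|\ge|\Omega_u'|$, and hence $i\in Q$. At $F=F_J$ we obtain
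$L+2-|J|$ independent real linear forms which vanish on $\cX$ and on
$V_J$. This number is the codimension of $\cX+V_J$. So that space is
constant, and $J\in\cT$.

\textbf{Step 4: $\cT$ contains $\emptyset$ and all singletons.} Let
$J,J'\in\cT$. Then
\[
\cX_J\cap\cX_{J'}=\cX_{J\cap J'},\qquad
\cX_J+\cX_{J'}\subseteq\cX_{J\cup J'} .
\]
The dimensions of the two left sides add up to $|J|+|J'|+4$. Hence
\eqref{upper} is an equality for $J\cap J'$ and $J\cup J'$, and the
inclusion above is an equality. The formula
$\dim(\cX+V_J)=b+|J|+3$ now holds for all four sets. It follows that
$\cX+V_{J\cup J'}$ and $\cX+V_{J\cap J'}$ are the sum and the intersection
of $\cX+V_J$ and $\cX+V_{J'}$. Sums and intersections of constant spaces
are constant, so $J\cap J'\in\cT$.

For $b\ge18$ we have $4b^2+5<2^{b-7}=2^L/4$. So for $i\ne j$ in $[L]$,
some member of $\cT$ contains $i$ but not $j$. Taking intersections
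proves the claim.

\textbf{Step 5: the contradiction.} Let $z_1,z_2$ be a real basis of
$\cX_\emptyset$, and let $z_1,z_2,x_i$ be a real basis of
$\cX_{\{i\}}$. Denote the $(u_i,y_i)$-coordinates of $x_i$ by
$(\alpha_i,\beta_i)$. They are not both zero.

The columns of $F_\emptyset$ indexed by $Q\cup\{1,2\}$ vanish. If
$\beta_i=0$ for $i=1$ or $i=2$, then $M(F_\emptyset)$ would map
$z_1,z_2,x_i$ into the plane $\IK^P$, although it is injective on $\cX$.
Therefore
\begin{equation}\label{beta}
\beta_1\beta_2\ne0 .
\end{equation}

The constant space $\cX+V_\emptyset$ has dimension $L+8$. So it is
spanned by $V_\emptyset$, the $x_i$ and three more real vectors
$w_1,w_2,w_3$. Subtracting real multiples of the $x_i$, we arrange that
the $y_i$-coordinate of each $w_l$ is zero whenever $\beta_i\ne0$. Since
$M(F_\emptyset)$ annihilates $\IK^Q\times0$, we have
$V_\emptyset=\cX_\emptyset\oplus(\IK^Q\times0)$. Hence there are
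$v_l\in\IK^Q\times0$ such that
\[
\widetilde X=(z_1,z_2,x_1,\dots,x_L,w_1+v_1,w_2+v_2,w_3+v_3)
\]
is a basis of $\cX$. The matrix $M(F_\emptyset)\widetilde X$ is real and
nonsingular, and
\[
\widetilde X=X\,(M(F_\emptyset)X)^{-1}\,(M(F_\emptyset)\widetilde X).
\]
So $\widetilde X$ is polynomial and is again a complement. With its rows
in the order $Q,[L],P$,
\[
M_*\widetilde X=\mat{Y_0&Y_1&Y(s)\\ 0&\diag(\delta_i)&Y_2(s)\\ 0&0&Y_3},
\qquad\delta_i=\alpha_i-\beta_i\gamma_i\ne0 .
\]
Here $Y_0\in\IR^{3\times2}$, $Y_1\in\IR^{3\times L}$ and
$Y_3\in\IR^{2\times3}$. Row $i$ of $Y_2$ is real whenever $\beta_i\ne0$.

The determinant of $\mat{Y_0&*\\ 0&Y_3}$ is a linear form, with real
coefficients, in the $3\times3$ block $*$. Taking the Schur complement of
$\diag(\delta_i)$ thus gives
\[
\frac{c}{\delta_1\cdots\delta_L}
=\kappa(s)+\sum_{\beta_i\ne0}\frac{\rho_i}{\delta_i},
\qquad c\in\IR\setminus\{0\},\quad\rho_i\in\IR,\quad\kappa\in R .
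\]
Letting $s\to\infty$ shows that $\kappa=0$. The $\gamma_i$ have distinct
degrees, so the right side vanishes at infinity to order exactly
$\min\{\deg\gamma_i:\beta_i\ne0,\ \rho_i\ne0\}$. The left side vanishes
to order $\sum_{\beta_i\ne0}\deg\gamma_i$, which is larger by
\eqref{beta}. Hence no complement exists.
\end{proof}

Lemmas \ref{gadget} and \ref{real}(a) answer our first question.

\begin{Theorem}\label{sat}
For every $k=m\ge18$ there is a saturated family of $2^{m-5}-2$ systems
with rational matrices and $G_i=0$.
\end{Theorem}

We turn to the second question. For $W_1,\dots,W_t\in\IQ[s]^{e\times h}$,
consider the problem
\begin{equation}\label{prob}
\text{find }Z\in R^{h\times e}\text{ such that }W_1Z,\dots,W_tZ
\text{ are unimodular.}
\end{equation}
No relation between the $W_l$ is assumed.

\begin{Lemma}\label{h10}
There are integers $t,h,d\ge1$ such that, for $e=2$ and for $e=3$, the
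solvability of \eqref{prob} is undecidable for matrices $W_l$ of degree at
most $d$ whose last $e$ columns vanish.
\end{Lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is
a $\Psi\in\IZ[\tau,\xi_1,\dots,\xi_\nu]$ such that no algorithm decides,
given $\tau\in\mathbb N$, whether $\Psi(\tau,\cdot)$ has an integer zero.
By \cite{Den}, the solutions in $R$ of $f^2-(s^2-1)g^2=1$ are given by
\[
f+g\sqrt{s^2-1}=\pm\big(s+\sqrt{s^2-1}\big)^n,\qquad n\in\IZ,
\]
and they have $g(1)=\pm n$. Thus, as in \cite{Den}, $\Psi(\tau,\cdot)$ has
an integer zero exactly when the system
\[
f_i^2-(s^2-1)g_i^2=1\quad(1\le i\le\nu),\qquad
\Psi(\tau,g_1,\dots,g_\nu)=(s-1)w
\]
is solvable in $R$.

Introduce new unknowns for intermediate products, denote all the unknowns
by $x_i$, and add copies $x_i'$ subject to $x_i\cdot1=x_i'$. Every equation
can then be written as
\begin{equation}\label{quad}
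\ell_1(x)\,\ell_2(x')=\ell_3(x'),
\end{equation}
where the $\ell_i$ are affine with coefficients in $\IZ[s]$. The numbers
of unknowns and equations, and a bound on the degrees of the coefficients,
do not depend on $\tau$.

Let $e=2$. Give $Z$ two rows $z_1,z_2$, and one more row for each $x_i$ and
each $x_i'$. A condition in \eqref{prob} says that two prescribed
$\IQ[s]$-combinations of these rows form a unimodular matrix.

Impose this first on the pair $z_1,z_2$. After a unimodular right factor,
$z_1=(1,0)$ and $z_2=(0,1)$. Note that $1+s\varphi$, with $\varphi\in R$, is
constant only if $\varphi=0$. So the pair $z_1,z_2+sz$ forces the second
entry of a row $z$ to vanish, and the pair $z_1+sz,z_2$ forces the first
entry to vanish. In this way we make the remaining rows have the forms
$(x_i,0)$ and $(0,x_i')$. The rows of
\[
\mat{1&\ell_2(x')\\ s\ell_1(x)&1+s\ell_3(x')}
\]
are now fixed combinations of the rows of $Z$. This matrix is unimodular
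exactly when \eqref{quad} holds.

For $e=3$, replace each $W_l$ by $\diag(W_l,1)$. The last row of a solution
can be normalized to $(0,0,1)$, so solvability is unchanged. Finally,
appending zero columns to the $W_l$ does not affect solvability.
\end{proof}

Next we place an arbitrary instance of \eqref{prob} inside a clique.

\begin{Lemma}\label{embed}
Let $W_1,\dots,W_t\in\IQ[s]^{e\times h}$ have degree at most $d$, where
$d\ge1$. Let $b\ge18$, $a=b+e$, $m=a+b$ and $r=2^{b-5}-2$, and assume that
\begin{equation}\label{size}
a\ge h+(d+1)e,\qquad r\ge t(4m^2+2).
\end{equation}
One can compute a clique of dimension $m$, with coefficients in $\IQ$ and
$r$ members, such that:
\begin{itemize}
\item[(a)] if the clique has a complement, then \eqref{prob} is solvable;
\item[(b)] if $Z$ solves \eqref{prob}, then
$X_Z=\mat{Z&0\\ 0&0\\ 0&I_{2b}}\in R^{2m\times m}$ is a complement.
\end{itemize}
\end{Lemma}

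\begin{proof}
\textbf{Step 1: the clique.} Let $N_1,\dots,N_r\in\IQ[s]^{b\times2b}$ be the
clique of Lemma \ref{gadget}. For each $j$, let $N_j'$ be a member other than
$N_j$. Assign labels $l(j)\in\{1,\dots,t\}$ so that each label occurs at least
$4m^2+2$ times. Put
\[
\Lambda=(I_e,sI_e,\dots,s^dI_e,0)\in R^{e\times a},\qquad
\Lambda'=(0,I_b)\in\IR^{b\times a},
\]
so that $\det\binom{\Lambda}{\Lambda'}=1$. Form
$\widehat W_l\in\IQ^{a\times h}$ by stacking the $d+1$ coefficients of $W_l$
in increasing degree, then $I_h$, then zeros. Thus
$\Lambda\widehat W_l=W_l$ and $\rank\widehat W_l=h$. Define
\[
M_j=\mat{\Lambda\Theta_j&0\\ \Lambda'\Theta_j&g_j(s)N_j'\\ 0&N_j},\qquad
\Theta_j=(\widehat W_{l(j)},\ \Delta_j)\in\IR^{a\times2a}.
\]
The entries of $\Delta_j$ are parameters. The $b\times b$ matrix $g_j(s)$ is a
product of elementary matrices $I+s\eta\,\mathbf e_i\mathbf e_{i'}^{\top}$,
$i\ne i'$, each with its own parameter $\eta$. By Gaussian elimination, the
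sequence of positions $(i,i')$ can be fixed so that, for every real
$\sigma\ne0$, $g_j(\sigma)$ ranges over all of $SL_b(\IR)$. Note that
$g_j(0)=I$.

For $i\ne j$, block triangularity gives
\[
\det\mat{M_i\\ M_j}=\pm\det\mat{\Theta_i\\ \Theta_j}\det\mat{N_i\\ N_j}.
\]
The first determinant on the right is a nonzero polynomial in the parameters,
since the first $h$ columns are independent and the others are free. Choose the
parameters by Lemma \ref{gen}, with $\pi$ the product of these polynomials. Then
the $M_j$ form a clique. The matrix $M_jX_Z$ is block triangular, with diagonal
blocks $W_{l(j)}Z$ and $\binom{N_j'}{N_j}$. This proves (b).

\textbf{Step 2: normalization of a complement.} Let $X=\binom{X'}{X''}$ be a
complement, where $X'$ has $2a$ rows and $X''$ has $2b$ rows. The module
\[
\cZ=\{X'w:\ w\in R^m,\ X''w=0\}\subseteq R^{2a}
\]
does not change when $X$ is multiplied on the right by a unimodular matrix. Fix
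a label $l$. We shall find a basis $\binom{Z}{\widetilde Z}$ of $\cZ$, with
$Z\in R^{h\times e}$, such that $W_lZ$ is unimodular. Two bases of $\cZ$ differ
by a unimodular factor, so one basis then serves for all $l$, and (a) follows.

By Lemma \ref{gen}, some $j$ with $l(j)=l$ satisfies \eqref{all}. The rows of
$N_jX''$ are rows of a unimodular matrix, so we may assume that
$N_jX''=(0,I_b)$. Let $Y$ and $Y'$ consist of the first $a$ columns of $X'$ and of
$N_j'X''$, respectively. We claim that
\begin{equation}\label{nonzero}
Y'\ne0 .
\end{equation}
Otherwise the first $a$ columns of $X''$ vanish, and every $M_iX$ is block
triangular. The last $b$ columns of $X''$ would then be a complement of
$N_1,\dots,N_r$, contrary to Lemma \ref{gadget}.

For $\Theta=(\widehat W_l,\Delta)$ and an arbitrary $b\times b$ matrix $g$, put
\[
f(s,\Delta,g)=\det\mat{\Lambda\Theta Y\\ \Lambda'\Theta Y+gY'} .
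\]
Then $\det(M_jX)=f(s,\Delta_j,g_j(s))$. So \eqref{all} gives
\begin{equation}\label{const}
f(\sigma,\Delta,g)=f(0,\Delta,I)\qquad\text{for all real }\sigma\ne0,
\text{ all }\Delta,\text{ and all }g\in SL_b(\IR).
\end{equation}
The right side is nonzero at the chosen value $\Delta^*$ of $\Delta_j$.

The degree of $f$ in $g$ is at most $b$, and a polynomial which vanishes on
$SL_b(\IR)$ is divisible by $\det g-1$. Hence, for $\sigma\ne0$,
\begin{equation}\label{two}
f(\sigma,\Delta,g)=f(\sigma,\Delta,0)
+\det\mat{\Lambda\Theta Y\\ Y'}(\sigma)\,\det g .
\end{equation}
The coefficient of $\det g$ has been read off from the terms of degree $b$.

\textbf{Step 3: $f(s,\Delta,0)\equiv0$.} Suppose not. By \eqref{nonzero}, we can
fix a real $\sigma\ne0$ with $Y'(\sigma)\ne0$ and $f(\sigma,\cdot,0)\not\equiv0$.
In this step all matrices are evaluated at $\sigma$.

For generic $\Delta$, the matrix $\Pi=\binom\Lambda{\Lambda'}\Theta Y$ is
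invertible. In particular, $\rank Y=a$. The part of $f$ which is linear in $g$
equals
\[
\det\Pi\cdot\tr\Big(g\,Y'\Pi^{-1}\mat{0\\ I_b}\Big).
\]
It vanishes by \eqref{two}, so the last $b$ columns of $Y'\Pi^{-1}$ are zero.
This means that the rows of $Y'$ lie in the row space of the $e\times a$ matrix
\[
\Lambda\Theta Y=W_lY_1+(\Lambda\Delta)Y_2,
\]
where $Y=\binom{Y_1}{Y_2}$ and $Y_1$ has $h$ rows. Now $\Lambda\Delta$ ranges over
all matrices of its size, and $\rank Y_2\ge a-h\ge2e$. So for a generic pair of
values of $\Delta$, the two row spaces meet only in $0$. This gives
$Y'(\sigma)=0$, a contradiction.

\textbf{Step 4: the solution.} By \eqref{const}, \eqref{two} and Step 3,
$\det\binom{\Lambda\Theta Y}{Y'}$ is independent of $s$ for every $\Delta$, and it
is nonzero for $\Delta=\Delta^*$. So $Y'$ has rank $b$. After a unimodular
operation on the first $a$ columns of $X$, we have $Y'=(0,Y'')$ with $Y''$ square
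and nonsingular. The first $e$ columns $\binom Z{\widetilde Z}$ of $Y$ then form a
basis of $\cZ$, and the determinant above equals
\[
\det(W_lZ+\Lambda\Delta\widetilde Z)\,\det Y'' .
\]
Let $c\ne0$ be its value for $\Delta=\Delta^*$. Given a real $\sigma\ne0$, since
$d\ge1$ we can choose $\Delta$ with $\Lambda(0)\Delta=\Lambda(0)\Delta^*$ and
$\Lambda(\sigma)\Delta=0$. Comparing the values at $s=0$ and $s=\sigma$, we get
$\det(W_lZ)(\sigma)\det Y''(\sigma)=c$. As $\sigma\ne0$ is arbitrary, $W_lZ$ is
unimodular.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{main}
There is an $m_0$ such that, for every fixed $k=m\ge m_0$, no algorithm decides
whether a given distinguishable family with rational matrices is extendable. This
remains true for families with $G_i=0$ and with a fixed number $r=r(m)$ of members,
whether or not the new system is required to have $G=0$.
\end{Theorem}

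\begin{proof}
Take $t,h,d$ from Lemma \ref{h10}. Write $m=2b+e$ with $e\in\{2,3\}$. For all large
$m$, we have $b\ge18$ and \eqref{size} holds.

Given an instance of \eqref{prob} as in Lemma \ref{h10}, compute the clique of Lemma
\ref{embed}. Let $E_*\subset\IC^{2m}$ be spanned by the coordinate vectors with
indices $h-e+1,\dots,h$ and by the last $2b$ coordinate vectors. Compute the
distinguishable family of Lemma \ref{real}. It has $2^{b-5}-2$ members.

If this family is extendable, then \eqref{prob} is solvable, by Lemmas \ref{real}(a)
and \ref{embed}(a). Conversely, let $Z$ solve \eqref{prob}. The last $e$ columns of
every $W_l$ vanish. So we may replace the last $e$ rows of $Z$ by $s^\mu I_e$, with
$\mu$ larger than the degrees of its other entries. Then
$\lim_{\lambda\to\infty}\im X_Z(\lambda)=E_*$. By Lemmas \ref{embed}(b) and
\ref{real}(b), the family is extendable by a system with $G=0$. An algorithm for
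extendability would therefore contradict Lemma \ref{h10}.
\end{proof}

\begin{Corollary}\label{order}
For distinguishable families with rational matrices, extendability by a system of a
prescribed order $n$ is decidable. If $k=m\ge m_0$, no computable function of the
family bounds the least order of an additional system for all extendable families.
\end{Corollary}

\begin{proof}
By Theorem \ref{lou}, the existence of an additional system of order $n$ is a
first-order sentence over $\IR$ with rational coefficients. It is decidable by
Tarski's theorem. A computable bound on $n$ would thus make extendability decidable.
\end{proof}

\section{Generalization to Non-square Systems}

It remains to allow $k\ne m$. By Lemma \ref{fib}, there are no distinguishable families
when $k<m$. When $k>m$, even by one, neither phenomenon of \S3 occurs.

\begin{Theorem}\label{tall}
If $k>m$, every distinguishable family is extendable by a system of any prescribed
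order $n\ge1$.
\end{Theorem}

\begin{proof}
Since $r\ge2$, Lemma \ref{fib} and \eqref{dim} give $\dim E_{S_i}(\lambda)\le k$ for all
$\lambda$. They also give $\dim E_{S_i}(\lambda)=m$ when $\lambda$ is not an eigenvalue
of $A_i$.

Let $X$ be the image matrix of any minimal system of order $n$. For a complex square
matrix $U$ of size $m+k$, consider the map
\[
\IC^m\longrightarrow\IC^{m+k}/E_{S_i}(\lambda)
\]
induced by $UX(\lambda)$. It depends linearly on $U$, and every linear map between these
spaces arises in this way. So the matrices $U$ for which it is not injective form an
algebraic set of codimension $k-\dim E_{S_i}(\lambda)+1$. This codimension is at least
$1$ at the finitely many eigenvalues of $A_i$, and at least $2$ at all other $\lambda$,
where $E_{S_i}(\lambda)$ depends rationally on $\lambda$. Hence the union of these sets
over all $i$ and $\lambda$ lies in a proper algebraic subset.

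Choose a real $U$ outside this subset and close to $I$. Then $UX$ is prime and proper.
The largest degree of its $m\times m$ minors is still $n$. By Lemma \ref{fib}, the
minimal system with image matrix $UX$ is distinguishable from every $S_i$.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{BBT} Baglietto, M., Battistelli, G. and Tesi, P., Discerning controllers for
switching linear systems: existence and genericity. \emph{Automatica}, 50 (2014).

\bibitem{BPR} Basu, S., Pollack, R. and Roy, M.-F., \emph{Algorithms in Real Algebraic
Geometry}, 2nd ed. Springer, 2006.

\bibitem{BG} Blondel, V. and Gevers, M., Simultaneous stabilizability of three linear
systems is rationally undecidable. \emph{Mathematics of Control, Signals, and Systems},
6, 135--145 (1993).

\bibitem{BH} Blunck, A. and Havlicek, H., The connected components of the projective
line over a ring. \emph{Advances in Geometry}, 1 (2001); arXiv:1304.0167.

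\bibitem{BCCGX} Boutros, M., Cascudo, I., Cramer, R., van Gent, D. and Xing, C., On
exceptional cliques in matrix rings. arXiv:2608.24586 (2026).

\bibitem{Den} Denef, J., The Diophantine problem for polynomial rings and fields of
rational functions. \emph{Transactions of the American Mathematical Society}, 242,
391--399 (1978).

\bibitem{GB} Ghosh, B. K. and Byrnes, C. I., Simultaneous stabilization and
simultaneous pole-placement by nonswitching dynamic compensation. \emph{IEEE
Transactions on Automatic Control}, 28, 735--741 (1983).

\bibitem{Kai} Kailath, T., \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{Lou} Lou, H., Necessary and sufficient conditions for distinguishability of
linear control systems. arXiv:1102.2731 (2011).

\bibitem{LS} Lou, H. and Si, P., The distinguishability of linear control systems.
\emph{Nonlinear Analysis: Hybrid Systems}, 3(1), 21--38 (2009).

\bibitem{Mat} Matiyasevich, Yu. V., \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

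\bibitem{MPCD} Motchon, K. M. D., Pekpe, K. M., Cassar, J.-P. and De Bi\`evre, S., On
the input-output distinguishability of single output continuous linear time-invariant
systems. \emph{IEEE Transactions on Automatic Control}, 61 (2016).

\bibitem{Sil} Silverman, T., Counting cliques in finite distant graphs.
arXiv:1612.08085 (2016).

\bibitem{VCSS} Vidal, R., Chiuso, A., Soatto, S. and Sastry, S., Observability of linear
hybrid systems. In: \emph{Hybrid Systems: Computation and Control}, Lecture Notes in
Computer Science, Vol. 2623, Springer, 2003, 526--539.

\end{thebibliography}
\end{document}
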